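# On the Conditional Expectation of a Random Product and Its Sensitivity to Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* - Consider i.i.d. pairs that take finitely many values in two groups and have maximal correlation less than one. Let $S_n$ and $T_n$ be the products of their first and second coordinates. We study how far $E(f(S_n)|T_n)$ can be from $Ef(S_n)$. If both walks are irreducible, aperiodic and of sublinear entropy, the maximal correlation of $S_n$ and $T_n$ converges to the largest ordinary correlation between real homomorphisms of one step. If $S_n$ is irreducible and aperiodic on a group with no nonzero real homomorphism, the mutual information is $O(H(S_n)^2/n)$. We then settle two problems of Benjamini and Brieussel. As they conjectured, the first Grigorchuk group is $\ell^1$-noise sensitive, and this holds for every finitely supported generating measure. In contrast, some symmetric, finitely supported Liouville walk on a torsion group is not $\ell^1$-noise sensitive, which answers their question on the possible obstructions in the negative.

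*Key-Words:* - Conditional Expectation, Maximal Correlation, Mutual Information, Random Walks on Groups, Noise Sensitivity, Grigorchuk Group.

## 1 Introduction

This paper asks when the conditional expectation of one aggregated variable given another is controlled by an ordinary correlation coefficient. For a Gaussian pair it always is: no two functions of the variables are more correlated than the variables themselves [2], so uncorrelatedness, mean-independence and independence coincide. Lando and Ortobelli [1] rely on this picture when they let the correlation decide how fine a partition is needed to approximate $E(Y|X)$, and they invoke the central limit theorem to go beyond the Gaussian case.

Weak convergence, however, does not control conditional expectations. For sums there are limit theorems for particular statistics under lattice or density assumptions [3],[4], and the maximal correlation of nested sums is known [5]. For quantities compounded in a non-commutative way, such as products of matrices, there is no general Gaussian limit to start from.

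A basic case of the question was posed by Benjamini and Brieussel [6], following the theory of Boolean functions in [7]. Resample each step of a random walk on a group with probability $\varepsilon$. The walk is *$\ell^1$-noise sensitive* if, for every $\varepsilon\in(0,1)$, the old and new endpoints become independent in total variation. They found two obstructions, namely a homomorphism onto $\mathbb Z$ and the failure of the Liouville property. They asked whether every Liouville walk is $\ell^1$-noise sensitive when no subgroup of finite index maps onto $\mathbb Z$ (Question 1.5), and they conjectured this for the first Grigorchuk group (Conjecture 1.6). They also conjectured that an entropic form of noise sensitivity is equivalent to the Liouville property (Conjecture 1.7). To our knowledge, $\ell^1$-noise sensitivity has been established only for virtually abelian groups [6],[8],[9]. For its failure on hyperbolic groups, see [10],[11].

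We work with finitely supported steps whose maximal correlation is less than one. In the first three results below, the walks are irreducible and aperiodic.

1. For Liouville walks, the Gaussian rule holds in the limit: the maximal correlation of the endpoints tends to the correlation carried by real homomorphisms (Theorem 4).
2. If these homomorphisms are mean-independent of the second coordinate, the mutual information is $O(H(S_n)^2/n)$ (Theorem 7). This proves Conjecture 1.7 for groups that do not map onto $\mathbb Z$.
3. A walk of entropy $O(\sqrt n)$ is $\ell^1$-noise sensitive if and only if its group does not map onto $\mathbb Z$ (Corollary 9).
4. Conjecture 1.6 holds for every finitely supported generating measure (Theorem 11).
5. Question 1.5 has a negative answer (Theorem 13).

The positive results come from one observation. A perturbation of a step that no homomorphism detects is a sum of products of two perturbations. One factor is smoothed by the past of the walk and the other by its future, and the two gains multiply. Section 2 makes this precise. Sections 3 and 4 treat correlation and independence, and Section 5 treats noise sensitivity.

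## 2 Problem Formulation

Let $G,G'$ be countable groups and let $(X_i,Y_i)$ be i.i.d. pairs with finitely many values in $G\times G'$. Put
$$S_n=X_1\cdots X_n,\qquad T_n=Y_1\cdots Y_n,\qquad \mathbf X_n=(X_1,\dots,X_n),\qquad \mathbf Y_n=(Y_1,\dots,Y_n).$$
In statements that do not involve $T_n$, the $Y_i$ may take values in any finite set. Constants $C$ may change from line to line, but never depend on times or test functions.

Let $\mu$ be the law of $X_1$ and $\Sigma$ its support. Convolution is written by juxtaposition, so $S_n$ has law $\mu^n$ and support $\Sigma^n$. We call the walk *regular* if it is irreducible and aperiodic, that is, if each $g\in G$ lies in $\Sigma^n$ for all large $n$. An *additive function* is a homomorphism $G\to(\mathbb R,+)$. A finitely generated group has a nonzero one exactly when it maps onto $\mathbb Z$. Write $H_n=H(S_n)$ for the Shannon entropy. The walk is *Liouville* if $H_n=o(n)$, which is equivalent to the absence of nonconstant bounded harmonic functions [12].

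We use three measures of dependence between variables $U$ and $V$. The first is the mutual information $I(U;V)$. The second is the total variation distance $\Delta(U,V)\in[0,1]$ between the joint law and the product of the marginals. The third is the maximal correlation $R(U,V)=\sup\operatorname{corr}(f(U),f'(V))$, which is also the smallest constant such that
$$E\big[(E(f(U)|V)-Ef(U))^2\big]\le R(U,V)^2\operatorname{Var}f(U)\quad\text{for all }f.$$
Thus $R$ is the worst relative error of the coarsest approximation in [1], which uses a single cell. **Throughout the paper we assume**
$$\theta:=R(X_1,Y_1)<1. \tag{1}$$
This means that no nonconstant function of $X_1$ is a function of $Y_1$.

Let $\mathcal V$ be the space of centered functions in $L^2(\mu)$. Every function $F$ of $\mathbf X_n$ has an orthogonal (Hoeffding) decomposition $F=\sum_{A\subseteq\{1,\dots,n\}}F_A$, with $F_A\in\mathcal V^{\otimes A}$. Decompose a function $F'$ of $\mathbf Y_n$ in the same way. Since operator norms multiply under tensor products,
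$$E(FF')=\sum_AE(F_AF'_A),\qquad |E(F_AF'_A)|\le\theta^{|A|}\|F_A\|\,\|F'_A\|. \tag{2}$$
In particular $R(\mathbf X_n,\mathbf Y_n)\le\theta$, as shown in [13].

### 2.1 Entropy Increments

Let $\tilde H_n=H(S_n|\mathbf Y_n)$, with $H_0=\tilde H_0=0$. Put $h_n=H_n-H_{n-1}$ and $\tilde h_n=\tilde H_n-\tilde H_{n-1}$. Then $\tilde h_n=I(X_n;S_n|\mathbf Y_n)\ge0$. Given $\mathbf Y_{n+1}$, the product $S_{n+1}$ is obtained from $X_2\cdots X_{n+1}$ by multiplication with an independent factor. Data processing therefore gives $\tilde h_{n+1}\le\tilde h_n$, as in [12]. Taking the $Y_i$ constant gives the same for $h_n$. Consequently
$$\max(h_j,\tilde h_j)\le H_j/j\le H_n/j,\qquad 1\le j\le n. \tag{3}$$

For a signed measure $\alpha$ carried by the support of a probability $p$, define
$$\|\alpha\|_p^2=\sum_g\frac{\alpha(g)^2}{p(g)},\qquad\langle f,\alpha\rangle=\sum_gf(g)\alpha(g).$$
The Cauchy–Schwarz inequality gives
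$$|\langle f,\alpha\rangle|\le\|f\|_{L^2(p)}\|\alpha\|_p,\qquad\|\alpha\beta\|_{pq}\le\|\alpha\|_p\|\beta\|_q. \tag{4}$$
Let $\mathcal M_r$ be the space of signed measures on $\Sigma^r$ with total mass zero. The next lemma is a conditional version of a known comparison between gradients and entropy increments, see [14],[15].

**Lemma 1.** *Let $\alpha\in\mathcal M_r$, and let $\nu_j$ be the conditional law of $S_j$ given $\mathbf Y_j$. For all $j\ge0$,*
$$E\|\nu_j\alpha\|^2_{\nu_j\mu^r}\le C\tilde h_{j+1},\qquad\|\mu^j\alpha\|^2_{\mu^{j+r}}\le Ch_{j+1},\qquad\|\alpha\mu^j\|^2_{\mu^{j+r}}\le Ch_{j+1}.$$

**Proof**

Condition on $\mathbf Y_j$ and write $\nu=\nu_j$. Let $U=X_{j+1}\cdots X_{j+r}$, $\mathbf Y'=(Y_{j+1},\dots,Y_{j+r})$ and $\psi_g=\nu(gU^{-1})^{1/2}$, so that $E\psi_g^2=\nu\mu^r(g)$. Since $\alpha$ has mass zero and $|\alpha|\le C\mu^r$,
$$|\nu\alpha(g)|\le C\,E\big|\psi_g^2-(E\psi_g)^2\big|\le 2C(\operatorname{Var}\psi_g)^{1/2}(E\psi_g^2)^{1/2}.$$
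Using (1) and (2), we get
$$\|\nu\alpha\|^2_{\nu\mu^r}\le C\sum_g\operatorname{Var}\psi_g\le\frac{C}{1-\theta^2}\sum_gE\operatorname{Var}(\psi_g|\mathbf Y').$$

Every $\psi\ge0$ satisfies $\operatorname{Var}\psi\le E(\psi^2\log\psi^2)-E\psi^2\log E\psi^2$. Indeed, by homogeneity we may take $E\psi^2=1$, and then Jensen's inequality gives $E(\psi^2\log\psi^2)\ge-2\log E\psi\ge1-(E\psi)^2$.

Applied given $\mathbf Y'$, this bounds the last sum by $H(WU|\mathbf Y')-H(W)$, where $W\sim\nu$ is independent of $(U,\mathbf Y')$. The average of this bound over $\mathbf Y_j$ is $\tilde H_{j+r}-\tilde H_j\le r\tilde h_{j+1}$.

The second inequality is the case of constant $Y_i$. The third follows by reversing the order of multiplication, which does not change $H_n$. ∎

Taking $\alpha=\delta_u-\mu^r$ for $u\in\Sigma^r$ and using (4), we obtain the following for a Liouville walk and fixed $r$:
$$R(S_n,\mathbf X_r)\to0,\qquad R\big(S_n,(X_{n-r+1},\dots,X_n)\big)\to0,\qquad\|\mu^n\delta_u-\mu^{n+r}\|_{\ell^1}\to0. \tag{5}$$

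### 2.2 A Factorization

The next lemma rests on the classical identification of $J/J^2$, for the augmentation ideal $J$ of the real group algebra, with the real abelianization of the group.

**Lemma 2.** *Let the walk be regular, and let $\alpha\in\mathcal M_1$ satisfy $\langle\phi,\alpha\rangle=0$ for every additive $\phi$. For every large even $m$ there is a finite decomposition*
$$\alpha\mu^{m-1}=\sum_i\alpha_i\beta_i,\qquad\alpha_i\in\mathcal M_{r_i},\quad\beta_i\in\mathcal M_{m-r_i},\quad1\le r_i<m.$$

**Proof**

Let $J$ be the space of finitely supported signed measures of mass zero, and $J^2$ the span of the products of two of them. Suppose that a linear functional $\Lambda$ on $J$ vanishes on $J^2$. The identity
$$\delta_{gg'}-\delta_e=(\delta_g-\delta_e)+(\delta_{g'}-\delta_e)+(\delta_g-\delta_e)(\delta_{g'}-\delta_e)$$
shows that $\phi(g)=\Lambda(\delta_g-\delta_e)$ is additive. Hence $\Lambda(\alpha)=\langle\phi,\alpha\rangle=0$. It follows that $\alpha\in J^2$, so $\alpha$ is a finite sum of products of two elements of $J$.

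By regularity, for large even $m$ all these elements lie in $\mathcal M_{m/2}$, and $e\in\Sigma^{m-1}$. It remains to write $\alpha\mu^{m-1}=\alpha+\alpha(\mu^{m-1}-\delta_e)$. ∎

## 3 On the Role of the Correlation

Let $\mathcal A\subseteq\mathcal V$ consist of the functions $\phi-E\phi(X_1)$ with $\phi$ additive. Let $F_A^\circ$ be the orthogonal projection of $F_A$ onto $\mathcal A^{\otimes A}$. We first show that the low-order part of any function of $S_n$ is almost a polynomial in additive functions of the steps.

**Proposition 3.** *Let $S_n$ be regular and Liouville. For every $k\ge1$,*
$$\sum_{|A|=k}\|F_A-F_A^\circ\|^2\to0\quad(n\to\infty),$$
*uniformly over $F=f(S_n)$ with $\|F\|\le1$.*

**Proof**

Let $Q_i$ be the projection onto $\mathcal V\ominus\mathcal A$ in the $i$-th coordinate. Define
$$w_k(F)=\sum_{|A|=k}\sum_{i\in A}\|Q_iF_A\|^2,$$
and let $\lambda_k(n)\le k$ be the supremum of $w_k(F)$ over the functions in the statement. Since $w_k(F)$ dominates the sum in the statement, it suffices to prove $\lambda_k(n)\to0$. We use induction on $k$. Put $D_l=E(F|\mathbf X_l)-E(F|\mathbf X_{l-1})$, so that $\sum_l\|D_l\|^2\le1$.

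*The case $k=1$.* The space $\mathcal V$ has finite dimension. So we may fix $u\in\mathcal V\ominus\mathcal A$ and bound $\sum_jc_j^2$, where
$$c_j=E(Fu(X_j))=\langle f,\mu^{j-1}\alpha\mu^{n-j}\rangle,\qquad\alpha(x)=u(x)\mu(x).$$
Lemma 2 applies to $\alpha$. For $j\le n-m+1$ it gives
$$c_j=\sum_i\langle f_{ij},\mu^{j-1}\alpha_i\rangle,\qquad f_{ij}(g)=\langle f,\delta_g\beta_i\mu^{n-j-m+1}\rangle.$$
Put $t=j-1+r_i$. Then $f_{ij}(S_t)=E(Fb|\mathbf X_t)$, where $b$ is the density $\beta_i/\mu^{m-r_i}$ evaluated at $X_{t+1}\cdots X_{j+m-1}$. The variable $b$ is bounded and centered, and depends only on these steps. Therefore
$$f_{ij}(S_t)=E\big((D_{t+1}+\dots+D_{j+m-1})\,b\,\big|\,\mathbf X_t\big).$$
By (4) and Lemma 1,
$$c_j^2\le Ch_j\sum_{l=j}^{j+m-1}\|D_l\|^2.$$
For the last $m-1$ indices, (4) and Lemma 1 give $c_j^2\le Ch_j$ directly. By (3), $\sum_{j\ge n/2}c_j^2\le CH_n/n$. Reversing the order of multiplication treats $j<n/2$. Hence $\lambda_1(n)\le CH_n/n\to0$.

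*From $k$ to $k+1$.* In each term of $w_{k+1}(F)$, either $i\ne\max A$ or $i\ne\min A$. Consider the first kind. If $(u_s)$ is an orthonormal basis of $\mathcal V$, then
$$D_l=\sum_s\varphi_{ls}(S_{l-1})u_s(X_l),\qquad\|D_l\|^2=\sum_s\|\varphi_{ls}(S_{l-1})\|^2,$$
for suitable functions $\varphi_{ls}$. The components $F_A$ with $\max A=l$ are exactly the components of $D_l$. For every fixed $L$, the terms of the first kind thus add up to
$$\sum_{l,s}w_k\big(\varphi_{ls}(S_{l-1})\big)\le\sum_l\lambda_k(l-1)\|D_l\|^2\le k\,R(S_n,\mathbf X_L)^2+\sup_{l\ge L}\lambda_k(l).$$
Let $n\to\infty$, using (5), and then let $L\to\infty$. The terms of the second kind are treated by reversing the order of multiplication. ∎

Let $\rho$ be the maximum of $\operatorname{corr}(\phi(X_1),\phi'(Y_1))$ over nonzero additive functions $\phi$ on $G$ and $\phi'$ on $G'$. We set $\rho=0$ if one of the groups has none. For regular walks the variances are positive, because an additive function that is constant on $\Sigma$ vanishes when $e\in\Sigma^n$ for some $n\ge1$.

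**Theorem 4.** *Assume (1). If $S_n$ and $T_n$ are regular and Liouville, then $R(S_n,T_n)\to\rho$.*

**Proof**

The variables $\phi(S_n)$ and $\phi'(T_n)$ have the same correlation as $\phi(X_1)$ and $\phi'(Y_1)$. Hence $R(S_n,T_n)\ge\rho$.

Conversely, let $F=f(S_n)$ and $F'=f'(T_n)$ be centered with unit variance, and fix $k$. In (2), the sets with $|A|>k$ contribute at most $\theta^{k+1}$. In the remaining terms, Proposition 3 lets us replace $F_A,F'_A$ by $F_A^\circ,F_A'^\circ$, with a total error that is $o(1)$ uniformly in $f,f'$.

On centered additive functions, the bilinear form $E(u(X_1)u'(Y_1))$ has norm $\rho$. Its tensor power indexed by $A$ has norm $\rho^{|A|}\le\rho$. By the Cauchy–Schwarz inequality, $E(FF')\le\rho+\theta^{k+1}+o(1)$. Since $k$ is arbitrary, the theorem follows. ∎

Periodic walks can be handled by grouping the steps into blocks, which preserves (1). The next lemma deals with an incomplete last block.

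**Lemma 5.** *If both walks have sublinear entropy, then for fixed $r$,*
$$R(S_{n+r},T_{n+r})\le R(S_n,T_n)+o(1),\qquad\Delta(S_{n+r},T_{n+r})\le\Delta(S_n,T_n)+o(1).$$

**Proof**

Condition on the last $r$ pairs, whose products we call $u$ and $u'$. For functions of unit variance, the mean conditional covariance is at most $R(S_n,T_n)$. The covariance of the conditional means is $o(1)$ by (5).

Likewise, the law of $(S_nu,T_nu')$ is within $\Delta(S_n,T_n)$ of the product of its marginals. By (5), these marginals are within $o(1)$ of the laws of $S_{n+r}$ and $T_{n+r}$. ∎

For sums we obtain a precise version of the appeal to the central limit theorem in [1].

**Corollary 6.** *Let $X_1,Y_1$ be nonconstant, take finitely many integer values, and satisfy (1). Then*
$$R(X_1+\dots+X_n,\;Y_1+\dots+Y_n)\to|\operatorname{corr}(X_1,Y_1)|.$$

**Proof**

Subtract from each variable the arithmetic mean of its possible values, so that the negative of each value is the sum of the others. Group the steps into blocks whose length is a multiple of both support sizes. The block sums define regular walks on subgroups of $\mathbb Q$, where additive functions are linear, and their entropy is $O(\log n)$. Apply Theorem 4 and Lemma 5. ∎

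Condition (1) cannot be dropped: if $X_1$ and $Y_1$ have the same nonconstant parity, so do the sums.

## 4 From Mean-Independence to Independence

A small maximal correlation controls one function at a time, and many weak correlations can still add up to a strong dependence. The next theorem bounds their total. It does not assume the Liouville property.

**Theorem 7.** *Assume (1) and let $S_n$ be regular. Suppose that $E(\phi(X_1)|Y_1)=E\phi(X_1)$ for every additive $\phi$, which is automatic if $G$ does not map onto $\mathbb Z$. Then, for all $n\ge1$,*
$$I(S_n;\mathbf Y_n)\le C\,\frac{H_n^2}{n}.$$

**Proof**

We may suppose that $G$ is nontrivial, so that $H_n\ge H_1>0$. Let $\mu_y$ be the law of $X_1$ given $Y_1=y$, and put $\alpha_y=\mu_y-\mu$. By hypothesis, Lemma 2 applies to each $\alpha_y$, and we choose a common $m$.

The law of $S_n$ given $\mathbf Y_{j-1}$ is $\nu_{j-1}\mu^{n-j+1}$. Given also $Y_j=y$, it is $\nu_{j-1}\mu_y\mu^{n-j}$. Relative entropy is at most the $\chi^2$-divergence, so
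$$I_j:=I(S_n;Y_j|\mathbf Y_{j-1})\le\sum_yP(Y_1=y)\,E\|\nu_{j-1}\alpha_y\mu^{n-j}\|^2_{\nu_{j-1}\mu^{n-j+1}}.$$

Let $n\ge2m$ and $N=n-m+1$. For $j\le N$, insert the decomposition of $\alpha_y\mu^{m-1}$ and use (4):
$$\|\nu_{j-1}\alpha_y\mu^{n-j}\|_{\nu_{j-1}\mu^{n-j+1}}\le\sum_i\|\nu_{j-1}\alpha_i\|_{\nu_{j-1}\mu^{r_i}}\;\|\beta_i\mu^{N-j}\|_{\mu^{m-r_i+N-j}}.$$
The second factors are not random, so Lemma 1 yields
$$I_j\le C\,\tilde h_j\,h_{N+1-j}.$$
One of the indices $j$ and $N+1-j$ is at least $N/2$, and by (3) the corresponding factor is at most $2H_n/N$. Hence
$$\sum_{j\le N}I_j\le C\,\frac{2H_n}{N}\,(\tilde H_N+H_N)\le C\,\frac{H_n^2}{n}.$$

For the last $m-1$ indices, (4) and Lemma 1 give $I_j\le C\tilde h_j\le CH_n/n\le CH_n^2/n$. The chain rule $I(S_n;\mathbf Y_n)=\sum_jI_j$ finishes the proof for $n\ge2m$. Smaller $n$ are absorbed in the constant. ∎

If $H_n=o(\sqrt n)$, Pinsker's inequality now shows that $S_n$ becomes independent of the whole sequence $\mathbf Y_n$. At the order $\sqrt n$, which we need for the Grigorchuk group, Theorem 7 only bounds the information by a constant. Proposition 3 closes this gap.

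**Theorem 8.** *Assume (1). Let $S_n$ and $T_n$ be regular walks on groups that do not map onto $\mathbb Z$. If $H(S_n)=O(\sqrt n)$ and $T_n$ is Liouville, then $\Delta(S_n,T_n)\to0$.*

**Proof**

Using independent fair coins, let $Z_i$ be either $(0,X_i)$ or $(1,Y_i)$, and put $\mathbf Z_n=(Z_1,\dots,Z_n)$. Given $\mathbf Z_n$, the variables $S_n$ and $T_n$ are independent. Moreover,
$$R(X_1,Z_1)^2\le\frac{1+\theta^2}{2}<1,\qquad R(Y_1,Z_1)^2\le\frac{1+\theta^2}{2}<1.$$
By Theorem 7, $I(S_n;\mathbf Z_n)\le C_0$ for all $n$. Proposition 3, applied to $T_n$, shows that the components of any fixed positive order of a normalized function of $T_n$ vanish uniformly. By (2), $R_n:=R(T_n,\mathbf Z_n)\to0$.

For $g\in\Sigma^n$ put $L_g=P(S_n=g|\mathbf Z_n)/\mu^n(g)$. Then $EL_g=1$ and $\sum_g\mu^n(g)E(L_g\log L_g)\le C_0$. Conditional independence gives
$$2\Delta(S_n,T_n)=\sum_g\mu^n(g)\,E\big|E(L_g|T_n)-1\big|.$$
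For $M>1$, split $L_g=\min(L_g,M)+(L_g-M)_+$. The first part has variance at most $M$. Since $x\log x\ge-1$, the second part satisfies
$$\sum_g\mu^n(g)E(L_g-M)_+\le\frac{C_0+1}{\log M}.$$
Therefore
$$2\Delta(S_n,T_n)\le R_n\sqrt M+\frac{2(C_0+1)}{\log M}.$$
Let $n\to\infty$ and then $M\to\infty$. ∎

## 5 On the Sensitivity to Noise

From now on $G'=G$, and $Y_i$ equals $X_i$ with probability $1-\varepsilon$ and is an independent sample from $\mu$ otherwise. For $\varepsilon>0$ condition (1) holds, and
$$E\big(F(\mathbf X_n)F(\mathbf Y_n)\big)=\sum_A(1-\varepsilon)^{|A|}\|F_A\|^2. \tag{6}$$
In the terminology of [6], the walk is *$\ell^1$-noise sensitive* if $\Delta(S_n,T_n)\to0$, and *entropy noise sensitive* if $I(S_n;T_n)=o(H_n)$. Both limits are required for every $\varepsilon\in(0,1)$.

**Corollary 9.** *Let $S_n$ be a finitely supported regular walk on a nontrivial group $G$.*

*i) For each $\varepsilon\in(0,1)$, $R(S_n,T_n)\to0$ if and only if the walk is Liouville and $G$ does not map onto $\mathbb Z$.*

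*ii) If $G$ does not map onto $\mathbb Z$, the walk is entropy noise sensitive if and only if it is Liouville.*

*iii) If $H_n=O(\sqrt n)$, the walk is $\ell^1$-noise sensitive if and only if $G$ does not map onto $\mathbb Z$.*

**Proof**

Sufficiency follows from Theorems 4, 7 and 8, respectively. Necessity in ii) is Theorem 1.2 of [6], which states that entropy noise sensitive walks are Liouville.

A nonzero additive $\phi$ gives $\operatorname{corr}(\phi(S_n),\phi(T_n))=1-\varepsilon$. This excludes $R\to0$ and, by the central limit theorem, also $\Delta\to0$.

Finally, suppose that the walk is not Liouville. Then $I(X_1;S_n)=h_n\ge\lim_jh_j>0$. Bounding the information by the $\chi^2$-divergence gives $I(X_1;S_n)\le|\Sigma|\,R(X_1,S_n)^2$. So there are centered $F=f(S_n)$ of unit variance with $\|F_{\{1\}}\|$ bounded below. By (6), $R(S_n,T_n)$ is bounded below. ∎

### 5.1 The Grigorchuk Group

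The first Grigorchuk group $\mathfrak G$ is generated by four involutions acting, on the right, on binary strings. The generator $a$ flips the first digit. The others are $b=(a,c)$, $c=(a,d)$ and $d=(e,b)$, where $(g_0,g_1)$ keeps the first digit $i$ and applies $g_i$ to the rest. We use three standard facts [16]: $\mathfrak G$ is a torsion group, it is transitive on the strings of each length, and $K=\{e,b,c,d\}$ is a Klein four-group. Thus $\mathfrak G$ is a quotient of the free product $\Gamma=\{e,a\}*K$.

Fix a positive multiple $m$ of 3. Let $\Omega=\{0,1\}^m$, $M=2^m$, $v^+=1^m$ and $v^-=1^{m-1}0$. The group $K$ fixes $v^\pm$. At every other vertex, two of $b,c,d$ flip the digit after the first 0, and the third acts trivially. Ignoring loops and multiple edges, the graph of the action is therefore a path on $M$ vertices with ends $v^+$ and $v^-$.

For a letter $x\in\{e,a,b,c,d\}$, let $\sigma(v,x)$ be the letter by which $x$ acts on the digits following the prefix $v\in\Omega$. For $x\in K$ we have $\sigma(v^+,x)=x$, while $\sigma(v^-,x)=a$ for exactly two values of $x$. In all other cases $\sigma(v,x)=e$. For a word $w=x_1\dots x_n$, define
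$$\sigma(v,w)=\sigma(v,x_1)\,\sigma(vx_1,x_2)\cdots\sigma(vx_1\cdots x_{n-1},x_n)\in\Gamma.$$
The image of $\sigma(v,w)$ in $\mathfrak G$ is the action of $w$ after the prefix $v$. So the element represented by $w$ is determined by its action on $\Omega$ and by the $\sigma(v,w)$.

For symmetric measures, bounds of the following kind are due to [17], whose method of counting crossings we follow. To remove symmetry we use a sector inequality, as for the centered walks of [18].

**Lemma 10.** *For every finitely supported measure $\mu$ whose support generates $\mathfrak G$, $H_n=O(\sqrt n)$.*

**Proof**

Constants in this proof do not depend on $m$. Represent each element of $\Sigma$ by a fixed word of length at most $r$, and take $M\ge8r$. Let $B^\pm$ be the set of vertices within distance $r$ of $v^\pm$.

The chain $v_t=vS_t$ has a doubly stochastic transition matrix $P$. Step $t$ contributes to $\sigma$ an element of $K$ if $v_{t-1}\in B^+$, an element of $\{e,a\}$ if $v_{t-1}\in B^-$, and $e$ otherwise. So if $N_v$ counts the crossings from $B^+$ to $B^-$ up to time $n$, then $\sigma(v,X_1\dots X_n)$ has length at most $2+2N_v$.

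Let $\omega(v)$ be the probability of reaching $B^-$ before $B^+$ from $v$. Counting each crossing at its last time in $B^+$, we get
$$\sum_vEN_v\le n\kappa,\qquad\kappa=\sum_{v\in B^+}P\omega(v).$$
The function $\omega-P\omega$ has sum zero and vanishes outside $B^+\cup B^-$. Hence $\kappa=\langle f,\omega-P\omega\rangle$ in $\ell^2(\Omega)$, for every $f$ that equals 0 on $B^+$ and 1 on $B^-$.

Let $\mathcal E(f)$ be the sum of the squared increments of $f$ along the path. Let $\pi(g)f(v)=f(vg)$, which defines an orthogonal representation. Each of $a,b,c,d$ is a fixed product of elements of $\Sigma$. Taking $f=\omega$ and using the triangle inequality,
$$\kappa=\tfrac12\sum_x\mu(x)\|\omega-\pi(x)\omega\|^2\ge\mathcal E(\omega)/C.$$

On the other hand, for $x\in\Sigma$ the operator $1-\pi(x)$ telescopes into at most $r$ terms $\pi(g)(1-\pi(s))$, with $s\in\{a,b,c,d\}$ and $g$ of length at most $r$. Since $s$ is an involution,
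$$\big|\langle f,\pi(g)(1-\pi(s))\omega\rangle\big|=\tfrac12\big|\langle(1-\pi(s))\pi(g^{-1})f,\,(1-\pi(s))\omega\rangle\big|\le C\sqrt{\mathcal E(f)\mathcal E(\omega)}.$$
Here we used $\|(1-\pi(s))\pi(g^{-1})f\|=\|f-\pi(gsg^{-1})f\|$. Take $f$ linear between $B^+$ and $B^-$, so that $\mathcal E(f)\le C/M$. Then $\kappa\le C\sqrt{\kappa/M}$, and hence $\kappa\le C/M$.

There are at most $2^M$ possible actions on $\Omega$. A random word in four letters with mean length $L$ has entropy at most $(L+1)\log5$. Therefore $H_n\le C(M+n/M)$. For large $n$, choose $m$ with $\sqrt n\le M<8\sqrt n$. ∎

**Theorem 11.** *For every finitely supported measure $\mu$ whose support generates $\mathfrak G$, the walk $(\mathfrak G,\mu)$ is $\ell^1$-noise sensitive.*

**Proof**

Choose $q\ge1$ with $e\in\Sigma^q$. The increasing union $G_0=\bigcup_k\Sigma^{qk}$ is a subsemigroup of a torsion group. So it is a subgroup, and it does not map onto $\mathbb Z$. Blocks of $q$ steps define regular walks on $G_0$ that satisfy (1), and their entropy is $O(\sqrt n)$ by Lemma 10. Theorem 8 gives $\Delta(S_{qn},T_{qn})\to0$. Lemma 5 extends this to all times. ∎

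### 5.2 A Counterexample

We now show that the entropy bound in Corollary 9 iii) cannot be replaced by the Liouville property, even for torsion groups. Let the $X_t$ be uniform on the letters $\{e,a,b,c,d\}$. Put
$$W_n^v=\sigma(v,X_1\dots X_n)\in\Gamma,\qquad W_n=(W_n^v)_{v\in\Omega},$$
and define $W_n'$ from the resampled letters $Y_t$.

**Lemma 12.** *Fix $m$ as above and $\delta\in(0,1)$. There are arbitrarily large $n$ such that $\Delta(W_n,W_n')\ge1-\delta$ for all $\varepsilon\le1-\delta$.*

**Proof**

We read many weakly correlated statistics from the reduced words. A related idea, based on homomorphisms, is used for hyperbolic groups in [11]. Constants may now depend on $m$.

The *code* of $g\in\Gamma$ is the sequence of letters $b,c,d$ in its reduced word, and $|g|$ is the length of the code. The *shape* of $g$ is its reduced word with these letters replaced by blanks. A law on $\Gamma$ is *balanced* if, given the shape, the code is i.i.d. uniform on $\{b,c,d\}$. This property is preserved under right multiplication by $a$, or by an independent uniform element of $K$. Let $u=1_{\{b\}}-1_{\{c\}}$, and let $\xi(g)$ be the sum of $u$ over the code of $g$.

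*Step 1: the structure of $W_n^v$.* Fix $v$. Call $t$ an *emission* if $vX_1\cdots X_{t-1}=v^+$ and $X_t\in K$. Let $\mathcal C$ be generated by the emission times and the letters at all other times. Since $K$ fixes $v^+$, the letters at emissions are i.i.d. uniform on $K$ given $\mathcal C$.

The stretches between successive emissions are i.i.d. with finite mean duration. Each contributes $a$ or $e$ to $W_n^v$, and both outcomes have positive probability. Merge the emissions separated by $e$ into *runs*. Then
$$W_n^v=a^sU_1aU_2a\cdots aU_La^{s'},$$
where $s,s'\in\{0,1\}$ and $L$ are $\mathcal C$-measurable, and the products $U_k$ of the runs are i.i.d. uniform on $K$ given $\mathcal C$. In particular, $W_n^v$ is balanced given $\mathcal C$.

Let $L'$ count the runs with a single emission. By the law of large numbers for renewal processes, $L/n\to2\ell$ and $L'/n\to\ell'$ almost surely, where $\ell,\ell'>0$ do not depend on $v$.

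The cosets $U_1a\cdots U_kaK$ perform a simple random walk on the 4-regular tree $\Gamma/K$, which has speed $1/2$. The distance from $K$ to $gK$ is the number of letters $a$ in the reduced word of $g$, and differs from $|g|$ by at most 1. Thus
$$|W_n^v|=\ell n+o_P(n). \tag{7}$$

*Step 2: a correlated statistic.* We claim that
$$E\Big(\xi(W_n^v)\sum_{t\le n}u(X_t)\,\Big|\,\mathcal C\Big)\ge\tfrac29L'. \tag{8}$$
Work conditionally on $\mathcal C$. A time that is not an emission contributes zero, because $\xi(W_n^v)$ is centered. An emission in a run of length at least two also contributes zero, because its letter is independent of the $U_k$.

For a run consisting of one letter $U$, write the products on its left and right as $gp$ and $p'g'$. Here $p,p'\in K$, the reduced word $g$ does not end with a letter of $K$, and $g'$ does not begin with one. The two products are independent and balanced. Since $u$ sums to zero over $K$, for $x\in K$ we have
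$$E(u(px)|g)=\tau\,u(x),\qquad\tau=\tfrac13\big(4P(p=e|g)-1\big).$$
Define $\tau'$ similarly from $p'$ and $g'$.

The element $U'=pUp'$ is uniform and independent of $(g,p,p',g')$. Moreover $W_n^v=gU'g'$ and $U=pU'p'$. When $u(U')\ne0$, we have $\xi(W_n^v)=\xi(g)+u(U')+\xi(g')$. Therefore
$$E\big(\xi(W_n^v)u(U)\big)=E\big(\tau\tau'\,\xi(gU'g')\,u(U')\big)=\tfrac12\,E\tau\,E\tau'.$$
The left product is either $e$, or $a$, or a product whose last two factors are a uniform element of $K$ and $a$. In each case $P(p=e)\ge3/4$. So $E\tau\ge2/3$, and likewise $E\tau'\ge2/3$. This proves (8).

Now let $\Xi=n^{-1/2}\sum_v\xi(W_n^v)$. Since the words are balanced, $E\Xi=0$ and $E\Xi^4\le C$. By (8) and Fatou's lemma, the covariance of $\Xi$ with $n^{-1/2}\sum_{t\le n}u(X_t)$ is bounded below by a positive constant for large $n$. Hence $\sum_t\|\Xi_{\{t\}}\|^2\ge\gamma$ for some $\gamma>0$ and all large $n$. By (6), the resampled version $\Xi'$ satisfies
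$$E(\Xi\,\Xi')\ge(1-\varepsilon)\gamma. \tag{9}$$

*Step 3: many copies of the statistic.* Fix $N$, and divide the first $Nn$ letters into words $w_1,\dots,w_N$ of length $n$. Let $\Xi_i$ be the statistic $\Xi$ computed from $w_i$. With $v_i=vw_1\cdots w_i$ and $v_0=v$, we have
$$W_{Nn}^v=\sigma(v_0,w_1)\cdots\sigma(v_{N-1},w_N).$$
When two elements of $\Gamma$ are multiplied, their codes are concatenated, some letters at the junction are deleted, and at most one letter is inserted. Apply (7) to each $\sigma(z,w_i)$, $z\in\Omega$, and to each $W_{in}^v$. It follows that only $o_P(n)$ letters are deleted at each junction. Thus, up to $o_P(n)$ letters at its ends, the code of $\sigma(v_{i-1},w_i)$ occupies the positions in $((i-1)\ell n,\,i\ell n]$ of the code of $W_{Nn}^v$.

The finitely many words $\sigma(z,w_i)$ and $W_{Nn}^v$ are balanced and have length at most $Nn$. By tightness in Donsker's theorem, sums of $u$ over $o_P(n)$ consecutive letters of their codes are $o_P(\sqrt n)$, uniformly in the position.

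Let $F_i$ be $n^{-1/2}$ times the sum of $u$ over the positions in $((i-1)\ell n,\,i\ell n]$ of the codes of all the $W_{Nn}^v$, with missing letters counting as zero. Then $F_i$ is a function of $W_{Nn}$. Since $v\mapsto v_{i-1}$ is a permutation of $\Omega$,
$$F_i=\Xi_i+o_P(1). \tag{10}$$

*Step 4: a test of independence.* The pairs $(\Xi_i,\Xi_i')$ are i.i.d., so $N^{-1}\sum_i\Xi_i\Xi_i'$ has variance at most $C/N$. By (9), its mean is at least $\delta\gamma$ when $\varepsilon\le1-\delta$. Its mean is zero in the independent case $\varepsilon=1$.

Choose $N$ large and then $n$ large. By Chebyshev's inequality and (10), the event
$$N^{-1}\sum_iF_iF_i'>\delta\gamma/2$$
has probability at least $1-\delta/2$ in the first case and at most $\delta/2$ in the second. The choice is uniform in $\varepsilon$, because (10) involves only one of the two sequences at a time. Hence $\Delta(W_{Nn},W_{Nn}')\ge1-\delta$. ∎

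We transfer this to a Liouville group by a diagonal product of finite groups, of the type constructed by Kassabov and Pak [19].

**Theorem 13.** *There are a finitely generated torsion group $G$ and a symmetric, finitely supported, regular Liouville walk on $G$ such that, for every $\varepsilon\in(0,1)$,*
$$R(S_n,T_n)\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\Delta(S_n,T_n)=1.$$
*In particular, the walk is not $\ell^1$-noise sensitive, although no subgroup of $G$ maps onto $\mathbb Z$.*

**Proof**

We construct finite groups $G_k$ inductively. Choose a positive multiple $m_k$ of 3, larger than the previous ones, such that $t_k=2^{m_k-2}$ satisfies
$$\sum_{j<k}\log|G_j|\le\sqrt{t_k}.$$
Take $n_k\ge k$ from Lemma 12, with $m=m_k$ and $\delta=1/(k+1)$. The group $\Gamma$ is virtually free, hence residually finite. So it has a finite quotient $\Lambda_k$ in which the elements of length at most $n_k$ remain distinct. Let each letter $x$ act on $\Lambda_k\times\{0,1\}^{m_k}$ by
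$$(\lambda,v)\cdot x=(\lambda\,\sigma(v,x),\,vx).$$
The letters $a,b,c,d$ act as involutions, and they generate a finite group $G_k$. Let $G\subseteq\prod_kG_k$ be generated by the four letters acting in all coordinates at once. Let $\mu$ be uniform on these four elements and $e$. The walk is symmetric and regular.

A word $w$ of length less than $2^{m_k}-1$ is trivial in $G_k$ if and only if it is trivial in $\mathfrak G$. Indeed, no trajectory of $w$ visits both $v^+$ and $v^-$. So each $\sigma(v,w)$ lies in $K$ or in $\{e,a\}$, and these groups embed in both $\Lambda_k$ and $\mathfrak G$.

Every word has a power that is trivial in $\mathfrak G$, hence in all but finitely many $G_k$. As the remaining $G_k$ are finite, $G$ is a torsion group.

Next, two words of length $t_k$ that agree in $\mathfrak G$ agree in every $G_j$ with $j\ge k$. So at time $t_k$ the position of the walk is determined by the value of the word in $\mathfrak G$ and in $G_1,\dots,G_{k-1}$. By Lemma 10,
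$$H_{t_k}\le C\sqrt{t_k}+\sum_{j<k}\log|G_j|\le(C+1)\sqrt{t_k}.$$
Since $H_n/n$ is nonincreasing, the walk is Liouville. Corollary 9 gives $R(S_n,T_n)\to0$.

Finally, the $k$-th coordinate of $S_{n_k}$ determines the images in $\Lambda_k$ of the $W_{n_k}^v$ at level $m_k$. By the choice of $\Lambda_k$, it determines $W_{n_k}$ itself. Lemma 12 gives $\Delta(S_{n_k},T_{n_k})\ge k/(k+1)$ whenever $\varepsilon\le k/(k+1)$. ∎

## 6 Conclusion

We examined how much of the Gaussian description of conditional expectation survives when finitely supported steps satisfying (1) are multiplied in a group. For regular Liouville walks, the worst error in replacing a conditional expectation by a mean is asymptotically an ordinary correlation coefficient. Independence in total variation is a stronger property. For regular walks on groups that do not map onto $\mathbb Z$, it holds when the entropy is $O(\sqrt n)$, and it can fail when the entropy is merely sublinear. These results prove the conjecture of Benjamini and Brieussel on the Grigorchuk group and give a negative answer to their general question.

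Two problems are left open. We do not know whether $\sqrt n$ is the fastest growth of entropy for which Corollary 9 iii) holds. Moreover, our proofs use finite support, and they do not cover steps with continuous distributions.
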